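\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Cs}{\mathcal C}
\newcommand{\mom}{\operatorname{mom}}
\newcommand{\ii}{\mathrm i}

\title{Prescribed Path Shapes for Non-Stop Carriers Holding a Centered
Load: Four Carriers for Convex Paths, Five for General Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks whether aerial carriers that hold a rigid load at rest
through variable-length cables can fly closed paths of prescribed shape
and size without stopping. Each path has a regular, piecewise smooth
ground track with finitely many self-intersections. It may be
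translated and rotated about the vertical, and its time law and
direction of travel are free. The load is centered: seen from above,
its attachment points are distinct and surround its center of mass. We
prove that four carriers can fly any four paths with convex ground
tracks, and that five or more can fly any paths. The motions are
periodic and use long, taut cables that never touch one another. Both
numbers are the smallest that work for all centered loads. Three
carriers cannot fly two level circles and a level racetrack, and four
cannot fly certain star-shaped level paths when the attachment points
are at equal height and one lies on the gravity line. The results are
kinematic and static, and impose no limits on the carriers or winches.
\end{abstract}

\section{Introduction and Related Work}

Wing-borne carriers cannot hover, so they must keep moving even when
their suspended load has to stay still. Gabellieri and Franchi showed
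that three carriers on fixed-length cables can do so and that two
cannot \cite{existence}. Phase-shifted sinusoidal internal forces
extend the construction to any larger team \cite{cyclic}, and they have
been combined with feedback on the load pose \cite{feedback}. Van Goor,
Gabellieri, and Franchi described non-stop motions as immersed loops in
the manifold of admissible forces and gave a wider sinusoidal family
\cite{geometry}. They also proved that, for four or more carriers with
generic attachments, any \emph{one} cable force can be varied freely
while the others compensate.

The closest work is that of Franchi, Landi, and Gabellieri
\cite{source}, who use winches to prescribe one coordinate of
\emph{every} carrier. They obtain level non-stop motion with three or
more carriers and exclude its periodic version with two. The other two
coordinates are an output of the force design, and the resulting level
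paths are ellipses. Aircraft, however, are normally assigned a pattern,
such as a circle, a racetrack, or a figure eight.

This work determines how many carriers are needed to prescribe the
whole path of every carrier, up to its placement. With six generic
cables, tensions alone can compensate any small change of the cable
directions. With fewer, equilibrium ties the positions of the carriers
together. This resembles the mountain-climbing problem
\cite{whittaker}, in which two climbers keep equal heights on different
slopes. The climbers succeed by backtracking, which a non-stop carrier
cannot do.

For centered loads and the paths defined in Section~\ref{sec:model},
the contributions are: 1)~an obstruction for three carriers, valid for
every such load; 2)~a four-carrier construction for all convex paths,
with nearly constant tensions; 3)~an obstruction for four carriers on
nonconvex paths, valid for attachments at equal height with one on the
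gravity line; and 4)~a construction for all paths with five or more
carriers. The last construction rests on one observation. If a carrier
lowers its tension as it moves away from a supporting line of its
ground track, then it acts on the load almost as if the track were a
parabola, whatever its true shape. As in \cite{source}, only reference
motions are considered. The required cable lengths depend on the paths
and are not bounded in advance.

\section{Modeling}
\label{sec:model}

We use the model of \cite{source}, with straight massless cables of
variable length and a load at constant pose. The origin is the center
of mass, and $e_z$ points upward. Cable $i\in\{1,\dots,n\}$ joins the
attachment point $B_i=(b_i,z_i)\in\R^2\times\R$ to the carrier $A_i$.
Its force $f_i$ on the load is a positive multiple of $A_i-B_i$.
Equilibrium means
\begin{equation}
\sum_i f_i=m_{\mathrm L}g\,e_z,\qquad \sum_i B_i\times f_i=0.
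\label{eq:equilibrium}
\end{equation}

\begin{definition}[Centered load]
The load is \emph{centered} if $b_1,\dots,b_n$ are distinct and $0$
lies in the interior of their convex hull.
\end{definition}

For a centered load $n\ge3$, and the $(n-2)$-dimensional space
\[
\Cs:=\Big\{v\in\R^n:\ \sum_i v_ib_i=0\Big\}
\]
contains a vector with positive entries. Thus, vertical cables can
support the load. Let $\T:=\R/2\pi\mathbb Z$.

\begin{definition}[Path]
A \emph{path} is a $C^1$, piecewise $C^\infty$ map
$(\gamma,\zeta):\T\to\R^2\times\R$ whose \emph{ground track} $\gamma$
satisfies $\gamma'\ne0$ and has only finitely many pairs
$\theta\ne\theta'$ with $\gamma(\theta)=\gamma(\theta')$. It is
\emph{level} if $\zeta$ is constant, and \emph{convex} if $\gamma$ runs
once around the boundary of a convex set.
\end{definition}

\begin{definition}[Flyable paths]
\label{def:flyable}
Paths $(\gamma_i,\zeta_i)$, $i=1,\dots,n$, are \emph{flyable} if each
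can be rotated about the vertical and translated so that the following
holds. There are $C^1$ time laws $\theta_i(t)$, $t\ge0$, with
$\inf_t|\dot\theta_i|>0$, such that, with
$A_i=(\gamma_i,\zeta_i)(\theta_i)$, no cable is ever horizontal and
\eqref{eq:equilibrium} always has a solution with positive tensions.

The paths are \emph{properly flyable} if, in addition, the motion and
the tensions are $C^1$ and periodic, each carrier flies one lap per
period above its attachment point, and the cables are pairwise disjoint
at all times.
\end{definition}

Proper flight is admissible and non-stop in the sense of \cite{source},
for suitable length bounds. The obstructions below exclude all flights,
and the constructions give proper ones. In the constructions we keep
the name $\gamma_i$ after rotating a path or reversing its direction.

\section{Equilibrium-Preserving Planar Cycles}

For long, nearly vertical cables, \eqref{eq:equilibrium} reduces to a
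planar system. For $x,y\in\R^2$, let $x\times y:=\det[x\ y]$. A planar
wrench is a pair $w=(F,\tau)\in\R^2\times\R$, and its moment about a
point $b$ is $\mom_b w:=\tau-b\times F$. The wrench of a force $x$
applied at $b_i$ is
\[
W_ix:=(x,\ b_i\times x).
\]
The range of $W_i$ is the kernel of $\mom_{b_i}$.

\begin{definition}[Regular planar cycle]
A \emph{planar cycle} for a set $I$ of carriers consists of offsets
$c_i\in\R^2$, scales $\varepsilon_i\ge0$, $C^1$ functions
$v_i:\T\to(0,\infty)$, and increasing $C^1$ diffeomorphisms
$\theta_i:\T\to\T$, for $i\in I$, such that
\begin{equation}
\sum_{i\in I}v_ib_i=0,\qquad \sum_{i\in I}v_iW_ix_i=0,
\label{eq:planar}
\end{equation}
where $x_i:=c_i+\varepsilon_i\gamma_i(\theta_i)$. It is \emph{regular}
if the Jacobian of \eqref{eq:planar} with respect to $(v,\theta)$ has
rank five at all times.
\end{definition}

When the $b_i$ span $\R^2$, the first equation has rank two. It then
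suffices that the second have rank three under variations that preserve
the first.

\begin{lemma}[Persistence]
\label{lem:persist}
Let $U$ be a closed ball about $0$ in a Euclidean space, and let
$G_k\to G$ in $C^1(\T\times U;\R^r)$. Suppose that $G(t,0)=0$ and that
$\partial_uG(t,0)$ has rank $r$ for all $t$. Then, for large $k$, there
are $C^1$ maps $u_k:\T\to U$ with $G_k(t,u_k(t))=0$. They tend to $0$
in $C^1$, and $\partial_uG_k$ has rank $r$ along them.
\end{lemma}

\begin{proof}
Choose a smooth periodic matrix $E(t)$ so close to the pseudoinverse of
$\partial_uG(t,0)$ that $\partial_uG(t,0)E(t)$ is invertible. By the
implicit function theorem, applied uniformly on the compact set $\T$,
the equation $G_k(t,E(t)y)=0$ has a unique small solution $y_k(t)$. It
is $C^1$ on $\T$ and tends uniformly to $0$. Differentiating the
equation and using $\partial_tG(t,0)=0$ gives $\dot y_k\to0$. Take
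$u_k=Ey_k$. The rank condition is open.
\end{proof}

\begin{prop}[Spatial realization]
\label{prop:lift}
Let the load be centered. If some set $I$ of carriers has a regular
planar cycle, then all $n$ paths are properly flyable. The tension of
cable $i\in I$ can be made uniformly as close as desired to
$m_{\mathrm L}g\,v_i/\sum_{j\in I}v_j$.
\end{prop}

\begin{proof}
For $i\notin I$, set $\theta_i=t$, $c_i=0$, and $\varepsilon_i=0$.
Replace every $c_i$ by $c_i+Kb_i$. This adds $K$ times the first
equation of \eqref{eq:planar} to the force part of the second, so it
preserves the cycle and its regularity. Fix $K$ so large that, for all
values of the path parameters,
\begin{equation}
(x_i-x_j)^\top(b_i-b_j)\ge1,\qquad i\ne j.
\label{eq:fan}
\end{equation}

For small $\eta>0$, put $\hat\varepsilon_i=\varepsilon_i+\eta$ and
$\hat x_i=c_i+\hat\varepsilon_i\gamma_i$, and set $v_i=\eta$ for
$i\notin I$. Translate the paths and choose the forces as
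\begin{align*}
A_i&=B_i+\big(c_i/\hat\varepsilon_i+\gamma_i,\
1/(\eta\hat\varepsilon_i)+\zeta_i\big),\\
f_i&=v_i\eta\hat\varepsilon_i(A_i-B_i)
=v_i\big(\eta\hat x_i,\ 1+\eta\hat\varepsilon_i\zeta_i\big).
\end{align*}
Apart from the vertical force balance, \eqref{eq:equilibrium} reads
\begin{gather*}
\sum_{i=1}^n v_i\big[(1+\eta\hat\varepsilon_i\zeta_i)b_i
-\eta z_i\hat x_i\big]=0,\qquad
\sum_{i=1}^n v_iW_i\hat x_i=0.
\end{gather*}
These equations tend in $C^1$ to \eqref{eq:planar} as $\eta\to0$. Apply
Lemma~\ref{lem:persist}, with $u$ an additive correction to
$(v_i(t),\theta_i(t))_{i\in I}$. The corrected motion still has $v_i>0$
and $\dot\theta_i>0$. Multiplying all forces by a common positive
function of time gives the vertical balance and the stated tensions.

At altitude $z$, cable $i$ has horizontal position
$b_i+\eta(z-z_i)\tilde x_i$, where $\tilde x_i=x_i+O(\eta)$. Let
$z_*=\min_iz_i$. The difference of the positions of cables $i$ and $j$
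has scalar product with $b_i-b_j$ equal to
\[
\|b_i-b_j\|^2+\eta(z-z_*)(\tilde x_i-\tilde x_j)^\top(b_i-b_j)+O(\eta),
\]
uniformly in $z\ge z_*$. By \eqref{eq:fan}, this is positive for small
$\eta$.
\end{proof}

\subsection{Wrenches Generated by the Offsets}

The offsets enter \eqref{eq:planar} through the linear map
\[
R_c:\Cs\to\R^3,\qquad R_c(v):=\sum_iv_iW_ic_i.
\]
A \emph{quadratic} is a polynomial of degree at most two on $\R^2$. We
use the following elementary \emph{interpolation property}: quadratics
take arbitrary values at five or fewer distinct points of which no four
are collinear. Indeed, for each point, the others can be covered by two
lines that miss it.

\begin{lemma}[Offset realization]
\label{lem:offset}
The map $v\mapsto\sum_iv_iw_i$ on $\Cs$ equals $R_c$ for some $c$ if
and only if some quadratic $Q$ satisfies $Q(0)=0$ and
$Q(b_i)=\mom_{b_i}w_i$ for all $i$. In particular, for a centered load
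with $n=4$ and all $b_i\ne0$, every linear map $\Cs\to\R^3$ is of the
form $R_c$.
\end{lemma}

\begin{proof}
The two maps agree on $\Cs$ exactly when $w_i-W_ic_i=Lb_i$ for some
linear $L:\R^2\to\R^3$. For given $L$, such $c_i$ exist exactly when
$\mom_{b_i}w_i=\mom_{b_i}(Lb_i)$. As $L$ varies, $b\mapsto\mom_b(Lb)$
ranges over all quadratics vanishing at $0$. For the last claim,
centeredness implies that no four of $0,b_1,\dots,b_4$ are collinear.
\end{proof}

\section{Tension Shaping of Carrier Paths}

\begin{lemma}[Exposed points]
\label{lem:exposed}
Let $\gamma$ be a ground track. For almost every unit vector $e$, the
function $e^\top\gamma$ has a unique minimizer on $\T$. Moreover,
$\gamma$ is smooth near it and $e^\top\gamma''>0$ there.
\end{lemma}

\begin{proof}
Discard the finitely many normal directions at self-intersections and
at junctions of smooth pieces. By Sard's theorem for the normal
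direction on each piece, almost every remaining $e$ gives only
nondegenerate critical points. The support function of $\gamma(\T)$ is
convex, hence differentiable in almost every direction, and at such
directions the extreme point is unique.
\end{proof}

Let such a minimizer be $\theta=0$. Take orthogonal coordinates $(X,Y)$
centered at $\gamma(0)$, with $X$ along the direction of travel and $Y$
along $e$. Choose the unit of length so that $Y=X^2+O(\theta^3)$ on the
track. Then $Y>0$ for $\theta\ne0$. For $\delta>0$, define
\begin{align*}
P^\delta(\theta)&:=\frac{2\,\big(\delta^2,\ \delta X(\theta),\
Y(\theta)\big)}{\delta^2+Y(\theta)},\\
P(\varphi)&:=(1+\cos\varphi,\ \sin\varphi,\ 1-\cos\varphi).
\end{align*}
The first component of $P^\delta$ will be the tension profile. For the
parabola $Y=X^2$, one has $P^\delta=P(\varphi)$ at
$X=\delta\tan(\varphi/2)$. The next lemma shows that every track
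behaves in the same way, provided that the phase $\varphi$ waits at
$\pi$ while the carrier flies the rest of its lap.

\begin{lemma}[Compression of a lap]
\label{lem:compress}
Let $\varphi(t)$ be $C^1$, with $\varphi(t+2\pi)=\varphi(t)+2\pi$.
Suppose that $\varphi\equiv\pi\pmod{2\pi}$ exactly on one closed
interval of $\T$ of positive length, called the \emph{pause}, and that
$\dot\varphi>0$ elsewhere. Then there are increasing $C^1$
diffeomorphisms $\theta^\delta$ of $\T$ such that
$P^\delta\circ\theta^\delta\to P\circ\varphi$ in $C^1$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Fix a large $L$. At the times when $|\tan(\varphi/2)|\le L$, set
$\theta^\delta=\delta\tan(\varphi/2)/X'(0)$. There, $X/\delta$ and
$Y/\delta^2$ tend in $C^1$ to $\tan(\varphi/2)$ and its square. This
gives the required convergence at those times.

The remaining times form an interval $J_L$ containing the pause. During
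$J_L$ the carrier must cover the arc $|\theta|\ge\delta L/X'(0)$, where
$\theta\in[-\pi,\pi]$. The bounds $Y\ge\theta^2/C$,
$|X|+|Y'|\le C|\theta|$, and $|X'|\le C$ give
\[
\|\mathrm dP^\delta/\mathrm d\theta\|\le C'\delta/\theta^2,
\]
with constants independent of $\delta$ and $L$. The integral of
$\delta/\theta^2$ over the arc is $O(1/L)$. Traverse the arc so that
this integral grows at a constant rate. Since $J_L$ is at least as long
as the pause, $P^\delta\circ\theta^\delta$ has speed $O(1/L)$ on $J_L$.

As $L\to\infty$, the interval $J_L$ shrinks to the pause, so the speed
of $P\circ\varphi$ on $J_L$ also tends uniformly to zero. For small
$\delta$, both curves stay within $O(1/L)$ of $P(\pi)$ on $J_L$. Round
the two corners of $\theta^\delta$ over very short intervals, keeping
its derivative positive and at most twice the larger one-sided value.
The speeds there remain small. Letting $L\to\infty$ sufficiently slowly
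as $\delta\to0$ proves the claim.
\end{proof}

\subsection{A Limit System Independent of the Paths}

Let $n=5$. Suppose that $V_j:=v_j/m_j$, $j=1,2,3$, are coordinates on
$\Cs$, where $m_j>0$ are constants. Set $\varepsilon_4=\varepsilon_5=0$
and $\theta_4=\theta_5=t$.

For $j\le3$, take any nonzero orthogonal vectors $a_j,\bar a_j\in\R^2$,
and put $\delta_j=\|\bar a_j\|/\|a_j\|$. The vectors $a_j/\delta_j$ and
$\bar a_j/\delta_j^2$ have equal length. Hence, with $\gamma_j(0)=0$,
the rotation, direction of travel, and scale of track $j$ can be chosen
so that
\[
x_j=c_j+m_j^{-1}\big(X_ja_j/\delta_j+Y_j\bar a_j/\delta_j^2\big).
\]
Write $(V_j,\alpha_j,\beta_j)=\rho_jP_j^{\delta_j}(\theta_j)$ with
$\rho_j>0$. Then $v_jx_j=v_jc_j+\alpha_ja_j+\beta_j\bar a_j$, and for
$v\in\Cs$ the system \eqref{eq:planar} becomes
\begin{equation}
R_c(v)+\sum_{j=1}^3W_j(\alpha_ja_j+\beta_j\bar a_j)=0.
\label{eq:linear}
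\end{equation}
These are three linear equations in the nine variables
$(V_j,\alpha_j,\beta_j)$.

Now let $c,a_j,\bar a_j$ depend on a parameter $\delta\to0$, with all
$\delta_j\to0$. Suppose that, after an invertible recombination of the
equations, the coefficient matrix $\Lambda^\delta$ of \eqref{eq:linear}
converges to $\Lambda$. We call
\begin{equation}
\Lambda\,\big(\rho_jP(\varphi_j)\big)_{j=1}^3=0
\label{eq:limit}
\end{equation}
a \emph{limit system}. It does not involve the paths.

\begin{prop}[Reduction to the limit system]
\label{prop:reduce}
Suppose that a limit system has a smooth $2\pi$-periodic solution with
$\rho_j>0$ and $\dot\varphi_j>0$, in which each phase makes one turn
and the three phases pass $\pi$ at distinct times. Suppose also that:
\begin{enumerate}
\item[(i)] the Jacobian of \eqref{eq:limit} with respect to
$(\rho,\varphi)$ has rank three along the solution;
\item[(ii)] where $\varphi_j=\pi$, the linearized system has a solution
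with $\mathrm d\varphi_j=0$ and $\mathrm d\varphi_k>0$ for both
$k\ne j$;
\item[(iii)] $v_4,v_5>0$ at every $V$ with positive entries that is
close enough to the solution.
\end{enumerate}
Then any five paths have a regular planar cycle.
\end{prop}

\begin{proof}
We first insert pauses. Let $\varphi_j=\pi$ at $t=0$. By (i), the
nearby solutions of \eqref{eq:limit} form a manifold. Since
$\dot\varphi_j(0)\ne0$, it has a chart with $\varphi_j$ as one
coordinate. In this chart, let $y(t)$ be the given solution. Let $\xi$
be the vector in (ii), scaled so that
$0<\mathrm d\varphi_k(\xi)<\dot\varphi_k(0)$ for $k\ne j$.

Take a $C^1$ function $h$ that vanishes on an interval about $0$,
satisfies $0<\dot h\le2$ elsewhere, and equals $t$ for $|t|\ge r$.
Replace $y(t)$ by
\[
y(h(t))+(t-h(t))\,\xi.
\]
The new phase $j$ is $\varphi_j(h(t))$, which has a pause. For
$k\ne j$ and $|t|\le r$, the new phase rate is, as $r\to0$,
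\[
\mathrm d\varphi_k(\xi)
+\dot h\,\big(\dot\varphi_k(0)-\mathrm d\varphi_k(\xi)\big)+o(1)>0.
\]
Differentiating the original solution shows that, at $y(0)$, the
Jacobian column of $\varphi_j$ is a combination of the other columns.
Those columns therefore have rank three there, and throughout the pause
if $r$ is small. Make this modification for $j=1,2,3$.

Apply Lemma~\ref{lem:compress} to the modified phases. For $u\in\R^6$,
define
\[
G^\delta(t,u):=\Lambda^\delta\Big((\rho_j(t)+u_j)\,
P_j^{\delta_j}\big(\theta_j^{\delta_j}(t+u_{3+j})\big)\Big)_{j=1}^3.
\]
This tends in $C^1$ to the same expression formed with $\Lambda$ and
$P\circ\varphi_j$. The limit vanishes at $u=0$. Its derivative in $u$
has rank three, by (i) outside the pauses and by the preceding
paragraph within them. Lemma~\ref{lem:persist} gives an exact solution
$u(t)$ that is small in $C^1$.

The time laws $\theta_j^{\delta_j}(t+u_{3+j}(t))$ have positive
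derivative. All $V_j$ are positive because the first component of
$P_j^{\delta_j}$ is, and (iii) gives $v_4,v_5>0$. Variations of $u$
keep $v$ in $\Cs$ and have rank three, so the cycle is regular.
\end{proof}

Only the phases pause in this construction. The carriers keep moving
throughout.

\section{Structural Existence Results}

\subsection{Structural Limitation of Three Carriers}

A \emph{racetrack} consists of two parallel segments joined by two
semicircles.

\begin{prop}[Three-carrier obstruction]
\label{prop:three}
For every centered load with $n=3$, two level circles and a level
racetrack are not flyable, whatever their sizes.
\end{prop}

\begin{proof}
The attachment points are not collinear, so the internal forces form a
three-dimensional space spanned by the edge forces used in
\cite{existence,source}. Thus, for $\{i,j,k\}=\{1,2,3\}$,
\[
f_i=v_i^0e_z+\lambda_j(B_k-B_i)+\lambda_k(B_j-B_i),
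\]
with constants $v_i^0>0$. The three vectors on the right are
independent. The plane of path $i$ misses $B_i$, since the cable is not
horizontal. Hence, the position of $A_i$ in that plane and the pair
$(\lambda_j,\lambda_k)$ are related by an invertible projective map.

If carriers $1$ and $2$ fly circles, then
$Q_1(\lambda_2,\lambda_3)=0$ and $Q_2(\lambda_1,\lambda_3)=0$, where
$Q_1$ and $Q_2$ define nondegenerate conics. Each is irreducible and
involves both of its variables, so they have no common factor. Their
resultant with respect to $\lambda_3$ is a nonzero polynomial in
$(\lambda_1,\lambda_2)$ of degree at most four. Therefore, carrier $3$
stays on an algebraic curve of degree at most four. However, it covers
the whole racetrack, and an algebraic curve containing a racetrack
contains two lines and two circles. Its degree is at least six.
\end{proof}

\subsection{Convex Paths with Four Carriers}

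Call a $C^1$ function on $\T$ \emph{unimodal} if it has exactly two
critical points and is smooth and nondegenerate at both. Two unimodal
functions with the same range differ by an increasing $C^1$
diffeomorphism of $\T$. Indeed, one matches their monotone branches,
and the matching is regular at the extrema because each function is
locally a constant plus or minus the square of a coordinate.

\begin{theorem}[Four convex paths]
\label{thm:convex}
For every centered load with $n=4$, any four convex paths are properly
flyable. The tensions can be kept arbitrarily close to any constant
positive distribution that supports the load on vertical cables.
\end{theorem}

\begin{proof}
Let $v^0\in\Cs$ be that distribution. Among four noncollinear points,
each lies on a line containing exactly one other. Label the points so
that the line $b_1b_2$ misses $b_3$ and $b_4$, and so that $b_1=0$ if
some $b_i$ is zero. There are $d\in\Cs$ and offsets $c$ with
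\[
R_c(v^0)=0,\qquad R_c(d)=D:=W_1(b_2-b_1).
\]
If all $b_i\ne0$, this follows from Lemma~\ref{lem:offset}. If $b_1=0$,
take $d=(1,0,0,0)$, $c_1=b_2$, $c_2=-v_1^0b_2/v_2^0$, and $c_3=c_4=0$.

Seek a cycle of the form
\[
v=v^0+\varepsilon\sigma(t)d,\qquad
x_i=c_i+\varepsilon\big(c_i'+r_i\gamma_i(\theta_i)/v_i^0\big),
\]
with $r_1,r_2>0$ and $r_3=r_4=1$. After division by $\varepsilon$, the
second equation of \eqref{eq:planar} tends in $C^1$ to
\begin{equation}
\sigma D+w_0+\sum_ir_iW_i\gamma_i(\theta_i)=0.
\label{eq:four}
\end{equation}
The constant $w_0=R_{c'}(v^0)$ is arbitrary, because the ranges of
$W_1$ and $W_2$ span $\R^3$.

The map $M=(\mom_{b_2},\mom_{b_1})$ is onto $\R^2$, and its kernel is
spanned by $D$. Thus, \eqref{eq:four} determines $\sigma$ and is
otherwise equivalent to
\begin{equation}
\begin{bmatrix}r_1g_1(\theta_1)\\ r_2g_2(\theta_2)\end{bmatrix}
+\Gamma_3(\theta_3)+\Gamma_4(\theta_4)=-Mw_0.
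\label{eq:match}
\end{equation}
Here $g_1=(b_1-b_2)\times\gamma_1$, $g_2=(b_2-b_1)\times\gamma_2$, and
$\Gamma_i=MW_i\gamma_i$. The maps $MW_3$ and $MW_4$ are invertible by
the labeling, so $\Gamma_3$ and $\Gamma_4$ are convex curves. Every
tangent of a convex curve supports it. By Lemma~\ref{lem:exposed}, we
can therefore rotate the paths so that $g_1$, $g_2$, and both
coordinates of $\Gamma_3$ and $\Gamma_4$ are unimodal.

Orient $\Gamma_3$ and $\Gamma_4$ counterclockwise. Choose smooth time
laws for which both are rightmost, highest, leftmost, and lowest at
$t=0,\pi/2,\pi,3\pi/2$. Both coordinates of their sum are then
unimodal. Now delay carrier $4$ slightly. The coordinates of the sum
remain unimodal, and their four critical times remain distinct. Choose
$r_1$, $r_2$, and $w_0$ to match the ranges in each row of
\eqref{eq:match}. The matching property gives $\theta_1(t)$ and
$\theta_2(t)$.

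Away from the critical times, variations of $\theta_1$ and $\theta_2$
give \eqref{eq:match} rank two. At a critical time of the first row,
$g_2'\ne0$. Because of the delay, the first components of $\Gamma_3'$
and $\Gamma_4'$ do not both vanish, so the rank is again two. The
second row is symmetric. Together with $\sigma$, this gives
\eqref{eq:four} rank three. Lemma~\ref{lem:persist} yields a regular
planar cycle for small $\varepsilon$, and Proposition~\ref{prop:lift}
completes the proof.
\end{proof}

\subsection{Structural Limitation of Four Carriers}

Convexity cannot be dropped from Theorem~\ref{thm:convex}, even for
simple analytic curves. The example uses partial sums of the classical
Weierstrass functions \cite{hardy}. Let
$(\nu_1,\nu_2,\nu_3)=(11,13,15)$, and define
\begin{equation}
\gamma_j^N(\theta):=
\Big(2+\sum_{k=1}^N2^{-k}\cos(\nu_j^k\theta)\Big)
\begin{bmatrix}\cos\theta\\ \sin\theta\end{bmatrix}.
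\label{eq:rough}
\end{equation}

\begin{theorem}[Four-carrier obstruction]
\label{thm:rough}
Consider a centered load with $n=4$, $b_4=0$, and $z_1=\dots=z_4$. For
all sufficiently large $N$, the level paths with ground tracks
$\gamma_1^N,\gamma_2^N,\gamma_3^N$ are not flyable together with any
fourth path.
\end{theorem}

\begin{proof}
Let $v_i\ne0$ and $F_i$ be the vertical and horizontal components of
$f_i$. Since $\sum_iF_i=0$ and the $z_i$ are equal, the horizontal
moment balance gives $\sum_{j\le3}v_jb_j=0$. So $(v_1,v_2,v_3)$ is
always a nonzero multiple of one fixed positive vector. For a level
path, $F_j/v_j$ is a fixed similar copy of $\gamma_j^N(\theta_j)$. The
vertical moment balance $\sum_{j\le3}b_j\times F_j=0$ therefore takes
the form
\begin{equation}
\sum_{j=1}^3(l_j^N)^\top\gamma_j^N(\theta_j(t))=\text{constant},
\label{eq:scalar}
\end{equation}
with constant nonzero vectors $l_j^N$. Normalize them so that
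$\max_j\|l_j^N\|=1$.

Recall that a function $g$ has finite $p$-variation if the sums
$\sum|g(t_{k+1})-g(t_k)|^p$ are bounded over all partitions. For
$p\ge1$, such functions form a vector space, and the property is
unchanged by continuous monotone reparametrization. Let $w_j$ be the
infinite cosine series in \eqref{eq:rough}, let $\gamma_j^\infty$ be
the corresponding curve, and put $p_j=\log_2\nu_j$. We claim that, for
$l\ne0$ and $p\ge1$, the function $l^\top\gamma_j^\infty$ has finite
$p$-variation on a nondegenerate compact interval exactly when
$p\ge p_j$.

Splitting the series at $k=K$ shows that $w_j$ changes by $O(2^{-K})$
over a distance at most $\nu_j^{-K}$. It is thus H\"older continuous
with exponent $1/p_j$, which proves finiteness for $p\ge p_j$.
Conversely, consider consecutive multiples of $\pi\nu_j^{-K}$. Since
$\nu_j$ is odd, the terms with $k\ge K$ change by $4\cdot2^{-K}$ in
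total. The earlier terms change by at most
$\pi2^{-K}/(\nu_j/2-1)<2^{-K}$. Take a subinterval on which
$l^\top(\cos\theta,\sin\theta)$ stays away from zero. There,
$l^\top\gamma_j^\infty$ has on the order of $\nu_j^K$ increments of
size at least a constant times $2^{-K}$. For $p<p_j$ we have
$\nu_j^K2^{-pK}\to\infty$, which proves the claim.

Suppose that flights exist for infinitely many $N$. Pass to a
subsequence with $l_j^N\to l_j$, and let $I=\{j:l_j\ne0\}$, which is
nonempty. The other terms of \eqref{eq:scalar} tend uniformly to zero.
Each $\theta_j$ is strictly monotone and unbounded, so we may use
\[
s=\sum_{j\in I}|\theta_j(t)-\theta_j(0)|\in[0,1]
\]
as time, with $\theta_j(0)\in[0,2\pi]$. For $j\in I$, the functions
$\theta_j(s)$ are monotone and $1$-Lipschitz. By the Arzel\`a--Ascoli
theorem, a further subsequence converges uniformly. The limits are
monotone, their total advance is $1$, and
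\[
\sum_{j\in I}l_j^\top\gamma_j^\infty(\theta_j(s))=\text{constant}.
\]
Let $j$ be the largest index in $I$ whose limit $\theta_j$ is not
constant. Choose $p\in[1,p_j)$ with $p\ge p_i$ for all $i<j$. Term $j$
has infinite $p$-variation and all other terms have finite
$p$-variation, a contradiction.
\end{proof}

\subsection{General Paths with $n\ge5$}

\begin{theorem}[Five or more paths]
\label{thm:five}
For every centered load with $n\ge5$, any $n$ paths are properly
flyable.
\end{theorem}

\begin{proof}
By Steinitz's theorem, an interior point of the convex hull of a planar
set is interior to the hull of at most four of its points. Hence, some
five attachment points form a centered load. By
Proposition~\ref{prop:lift}, it suffices to take $n=5$ and to find a
limit system satisfying Proposition~\ref{prop:reduce}. Indices
$j,k\in\{1,2,3\}$ are read modulo three.

\emph{Case 1: all $b_i\ne0$.}

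\emph{Step 1: the tensions.}
The set $\{v\in\Cs:v\ge0,\ \sum_iv_i=1\}$ is a polygon with at most
five sides. It contains an ellipse touching exactly three sides. To see
this, inflate a disc in a corner until it meets a third side. The
touched sides are at most five points of the dual conic. By the
interpolation property, a small perturbation of that conic keeps three
of them tangent and moves the ellipse off the others.

Label the three sides $v_j=0$. Projective automorphisms of a conic act
transitively on ordered triples of its points. The rays through the
ellipse can thus be parametrized by a trigonometric polynomial $v(t)$
of degree one with
\begin{equation}
v_j(t)=m_j(1+\cos\varphi_j),\qquad \varphi_j=t+2\pi j/3,
\label{eq:ellipse}
\end{equation}
for some $m_j>0$. These three functions are independent, so
$V_j=v_j/m_j$ are coordinates on $\Cs$. The ellipse touches no vertex.
Therefore, each of $v_4,v_5$ is either positive on the ellipse or a
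positive multiple of some $v_j$. This gives (iii), and it remains true
after a small change of the $m_j$.

\emph{Step 2: the offsets.}
Choose a point $O$ on none of the lines $b_jb_k$, and put
\[
\kappa_j=(b_{j+1}-O)\times(b_{j-1}-O),\qquad T_j=\kappa_j(b_j-O).
\]
Then $T_1+T_2+T_3=0$, and $\Delta:=T_j\times T_{j+1}$ is nonzero and
independent of $j$. Define the skew-symmetric matrix $S$ by
$(SV)_j=(V_{j-1}-V_{j+1})/\sqrt3$. We seek nonzero numbers $\chi_j$ and
offsets $c'$ such that
\begin{gather}
\chi_j+\chi_k>0\qquad(j\ne k),\label{eq:chi}\\
R_{c'}(v)=-\sum_j\chi_j^{-1}(SV)_j\,W_jT_j.\label{eq:target}
\end{gather}
Each $W_jT_j$ is a force on a line through $O$. The coefficient of
$v_k$ on the right of \eqref{eq:target} therefore has moment
\[
q_k=\frac{\Delta\,(\chi_{k-1}^{-1}+\chi_{k+1}^{-1})}
{\sqrt3\,m_k\kappa_k}
\]
about $b_k$. By Lemma~\ref{lem:offset}, we need a quadratic that takes
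the values $q_k$ at $b_1,b_2,b_3$ and vanishes at $b_4$, $b_5$, and
$b_0:=0$.

By centeredness, no five of these six points are collinear. At most one
line contains four of them, so some five have the interpolation
property. The values of quadratics are thus subject to at most one
linear relation $\sum_{i=0}^5\Omega_iQ(b_i)=0$. If there is none, take
$\chi_j=1$.

Otherwise, at least two of $\Omega_1,\Omega_2,\Omega_3$ are nonzero. If
not, the relation would be supported on $0,b_4,b_5$ and one $b_k$, and
these points would be collinear. The component of $\sum_iv_ib_i=0$
normal to their line would then be a nontrivial relation between two of
the coordinates $V_j$, which is impossible. The condition on $\chi$ is
\[
\sum_j\frac{\omega_j}{\chi_j}=0,\qquad
\omega_j:=\sum_{k\ne j}\frac{\Omega_k}{m_k\kappa_k}.
\]
After a small change of the $m_k$, all $\omega_j$ are nonzero. If their
signs differ, there is a solution with all $\chi_j>0$. If they have the
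same sign and, say, $|\omega_3|$ is smallest, take $\chi_1=\chi_2=1$
and $\chi_3=-\omega_3/(\omega_1+\omega_2)\in[-\tfrac12,0)$. In both
cases \eqref{eq:chi} holds.

\emph{Step 3: the limit system.}
Let $N_j\perp T_j$ satisfy $(b_j-O)\times N_j=1$. Take
\[
a_j=\delta T_j/\chi_j,\quad \bar a_j=\delta^2N_j,\quad
c_j=\delta c_j'-\bar a_j/m_j,
\]
and $c_i=\delta c_i'$ for $i=4,5$. Equation \eqref{eq:linear} becomes
\[
\delta\sum_j\frac{\alpha_j-(SV)_j}{\chi_j}W_jT_j
+\delta^2\sum_j(\beta_j-V_j)W_jN_j=0.
\]
Divide the force by $\delta$ and the moment about $O$ by $\delta^2$.
The only linear relation among the $T_j$ is that they sum to zero.
Hence, the limit system is
\begin{equation}
\alpha-SV\in\operatorname{span}\{\chi\},\qquad
\sum_j(\beta_j-V_j)=0.
\label{eq:model}
\end{equation}
It is solved by $\rho_j=1$ and the phases in \eqref{eq:ellipse},
because $\cos\varphi_{j-1}-\cos\varphi_{j+1}=\sqrt3\sin\varphi_j$ and
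$\sum_j\cos\varphi_j=0$.

\emph{Step 4: condition (i).}
The variables $(\rho_j,\varphi_j)$ are regular coordinates on the cone
$V_j\beta_j=\alpha_j^2$, $V_j,\beta_j\ge0$, without its apex. If the
rank drops, then some function
$\mu^\top(\alpha-SV)+\mu_0\sum_j(\beta_j-V_j)$, with
$(\mu,\mu_0)\ne0$, has gradient normal to each cone:
\[
\big((S\mu)_j-\mu_0,\ \mu_j,\ \mu_0\big)
=\lambda_j(\beta_j,\ -2\alpha_j,\ V_j).
\]
If $\mu_0=0$, then $\lambda_jV_j=0$. Hence $\lambda_j\alpha_j=0$ and
$\mu=0$, which is excluded. Otherwise, normalize $\mu_0=1$. Then
$\lambda_j>0$, so $(S\mu)_j\ge1$ for all $j$. This contradicts
$\sum_j(S\mu)_j=0$.

\emph{Step 5: condition (ii).}
By cyclic symmetry, consider $\varphi_3=\pi$, so that $V_3=\alpha_3=0$.
Vary $r=V_2/V_1$ near its value $1$ on the solution. The first part of
\eqref{eq:model} gives
\begin{align*}
\sqrt3\tan\frac{\varphi_1}{2}
&=\frac{\chi_1}{\chi_3}-\frac{\chi_1+\chi_3}{\chi_3}\,r,\\
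\sqrt3\tan\frac{\varphi_2}{2}
&=\frac{\chi_2+\chi_3}{\chi_3}\,\frac1r-\frac{\chi_2}{\chi_3},
\end{align*}
and the second part determines $\beta_3=2\rho_3$. By \eqref{eq:chi},
the two derivatives with respect to $r$ are nonzero and have the same
sign. This proves (ii) and completes Case~1.

\emph{Case 2: one point, labeled $b_3$, is $0$.}

The other four points form a centered load. Their nonnegative tension
vectors form a planar cone. Label them so that $v_1$ vanishes on one
boundary ray and $v_2$ on the other, and take $m_j=1$. Then $V_1,V_2,V_3$
are coordinates on $\Cs$. Both $v_4$ and $v_5$ are nonzero nonnegative
combinations of $V_1$ and $V_2$, so (iii) holds.

Choose horizontal axes $e_x,e_y$ with $e_y^\top b_j\ne0$ for $j=1,2$.
Take
\begin{gather*}
a_1=\frac{\delta\,b_1}{e_y^\top b_1},\qquad
a_2=-\frac{3\delta\,b_2}{e_y^\top b_2},\\
a_3=\sqrt\delta\,e_x,\qquad \bar a_3=-c_3=\tfrac12\delta\,e_y.
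\end{gather*}
For $j=1,2$, take $\bar a_j\perp b_j$ with
$b_1\times\bar a_1=\delta^2$ and $b_2\times\bar a_2=-\delta^2$. By
Lemma~\ref{lem:offset}, the offsets $c_1,c_2,c_4,c_5$ can generate the
force $\sqrt\delta\,(V_1-3V_2)e_x$ together with the moment
$\delta^2(V_1-V_2)$. Divide the three components of \eqref{eq:linear}
by $\sqrt\delta$, $\delta$, and $\delta^2$. The limit system is
\begin{gather*}
V_1-3V_2+\alpha_3=0,\qquad
\alpha_1-3\alpha_2+\tfrac12(\beta_3-V_3)=0,\\
V_1+\beta_1=V_2+\beta_2.
\end{gather*}
In complex notation, this is $\rho_2=\rho_1$ and
\begin{equation}
\ii\rho_3e^{\ii\varphi_3}=\rho_1Z,\quad
Z:=(1+e^{\ii\varphi_1})-3(1+e^{\ii\varphi_2}).
\label{eq:Z}
\end{equation}
Its Jacobian with respect to $(\rho_2,\rho_3,\varphi_3)$ is invertible
whenever $\rho_3>0$, which gives (i).

Take $\rho_1=1$, $\varphi_1=t$, and $\varphi_2=t+\pi/3$. Then
$Z=-2+(1-3e^{\ii\pi/3})e^{\ii t}$ describes a circle of radius
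$\sqrt7>2$ about $-2$. Hence, \eqref{eq:Z} defines $\rho_3>0$ and a
phase $\varphi_3$ that makes one turn with $\dot\varphi_3>0$. Since
$Z=-\ii\sqrt3$ at $t=\pi/3$, the three phases pass $\pi$ at
$t=\pi$, $2\pi/3$, and $\pi/3$.

If one of $\varphi_1,\varphi_2$ is held at $\pi$, then $\arg Z$
increases at half the rate of the other. If $\varphi_3$ is held at
$\pi$, then $\operatorname{Re}Z=0$. At
$(\varphi_1,\varphi_2)=(\pi/3,2\pi/3)$, this linearizes to
$\mathrm d\varphi_1=3\,\mathrm d\varphi_2$. Thus, (ii) holds at all
three instants.
\end{proof}

The equally spaced phases in \eqref{eq:ellipse} echo the phase-shifted
designs of \cite{cyclic,source}. Here they schedule the tensions, and
the shapes of the paths remain free.

\begin{corollary}[Minimum numbers for prescribed paths]
Let $n\ge3$. All $n$-tuples of convex paths are flyable for every
centered load if and only if $n\ge4$. All $n$-tuples of paths are
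flyable for every centered load if and only if $n\ge5$. Both thresholds
are unchanged if only level paths are considered, or if proper flight
is required.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:convex} and~\ref{thm:five} give proper flights.
Proposition~\ref{prop:three} and Theorem~\ref{thm:rough} exclude all
flights for suitable level paths.
\end{proof}

\section{Conclusions and Limitations}

Winches allow the entire shape of every carrier path to be prescribed
while a centered load stays at rest. Four carriers handle all convex
paths and five handle all paths in the class considered, and neither
number can be lowered uniformly over centered loads. The three-carrier
obstruction holds for every centered load. The four-carrier obstruction
is proved only for attachments at equal height with one on the gravity
line, and we do not know whether it extends to generic loads.

The constructions select the placements and the time laws. The
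altitudes may be large and unequal. For level paths, any altitudes above
the attachment points can be imposed instead at the cost of rescaling
the paths, since multiplying $A_i-B_i$ by a positive constant preserves
equilibrium. In Theorem~\ref{thm:five}, some tensions come close to
zero and the speeds vary widely over a lap. Carrier dynamics, winch
limits, cable sag, and contact between cables and the load are not
modeled. Quantitative bounds on speed and tension ratios for given
paths remain to be found.

\end{document}
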